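# LOSSLESS SMOOTHING OF SOLUTION MAPS FOR A CLASS OF BILEVEL OPTIMIZATION PROBLEMS WITH A NONSMOOTH LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof showed that adding powers of order between one and two to a sum of Euclidean norms gives a strongly convex problem a $C^1$ solution map, while its solutions remain sparse. In general, this changes which blocks vanish. We ask whether a solution map can be smoothed without changing a single sparsity pattern. We consider finite-dimensional problems with bounded weights whose smooth part is $C^\infty$ and strongly convex with bounded Hessian. The answer is yes, without any constraint qualification. A weight-dependent, possibly nonconvex regularizer of arbitrarily small $C^1$-norm keeps the problem strongly convex, preserves the pattern for every right-hand side, makes the solution $C^\infty$ in the data and the weights, and is consistent with Clarke's generalized Jacobian. If the norms are absolute values, one regularizer serves all nonnegative weights. For isotropic total variation with linear finite elements on a uniform planar mesh, this is impossible: a regularizer that preserves the pattern and gives a differentiable solution map for one vector of positive weights determines these weights away from the boundary. The general construction is an existence proof and is not designed for computation.

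**Key words.** bilevel optimization, variational inequality of the second kind, sparsity pattern, smoothing, gradient consistency, total variation

**AMS subject classifications.** 49J40, 49J52, 90C25, 90C31

## 1. Introduction and problem statement

We are concerned with the regularization of bilevel problems of the form

$$
\text{(P)}\qquad
\begin{cases}
\min J(y,u,\alpha)\\
\text{s.t. } (u,\alpha)\in U_{ad},\quad y=S(u,\alpha):=\underset{v\in\mathbb R^n}{\arg\min}\ E(v,\alpha)-\langle u,v\rangle ,
\end{cases}
$$

where

$$E(v,\alpha):=a(v)+\sum_{k=1}^m\alpha_k\|g_k(v)\|.$$

**Assumption 1.1** (standing assumptions and notation).

1. $g_k(v)=G_kv-b_k$ with $G_k\in\mathbb R^{l\times n}$ and $b_k\in\mathbb R^l$. Vector norms are Euclidean, matrix norms are operator norms, and $G_k^*$ is the transpose.
2. $a\in C^\infty(\mathbb R^n)$ satisfies $c\,\mathrm{Id}\preceq\nabla^2a\preceq L\,\mathrm{Id}$ with constants $0<c\le L$.
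3. The weights range over $\Lambda:=[0,\infty)^m$ if $l=1$, and over $\Lambda:=[0,M]^m$ with an arbitrary fixed $M>0$ if $l\ge2$. We write $w=(u,\alpha)\in P:=\mathbb R^n\times\Lambda$. Smoothness on $P$ is meant up to the boundary.
4. $J$ is continuously differentiable, and $U_{ad}\subset P$ is nonempty, closed, and convex.

The purpose of the norms in $E$ is to make some of the blocks $g_k(y)$ vanish. We call

$$I(v):=\{k\mid g_k(v)=0\}$$

the *pattern* of $v$. The pattern of the solution is often the quantity of interest: it encodes the selected variables of a regression, the flat regions of an image, or the rigid zones of a fluid. The same norms make $S$ nondifferentiable.

Christof [3, Theorem 3.3] discovered that sparsity and differentiability are compatible. If $b_k=0$ and the term

$$r(v)=\sum_{k=1}^m\beta_k\|G_kv\|^{1+\gamma},\qquad \beta_k>0,\quad \gamma\in(0,1),\tag{1.1}$$

is added to $E$, then the solution map becomes $C^1$, whatever the matrices $G_k$ are. The solutions are still sparse, but their patterns need not be those of $S$. This suggests the following notion.

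**Definition 1.2** (lossless regularizer). A function $r\in C^1(\mathbb R^n)$ is *lossless for $\alpha$* if $E(\cdot,\alpha)+r$ is strongly convex and the minimizer $S^r(u,\alpha)$ of $E(\cdot,\alpha)+r-\langle u,\cdot\rangle$ satisfies

$$I(S^r(u,\alpha))=I(S(u,\alpha))\qquad\forall u\in\mathbb R^n .$$

Is there a lossless regularizer with a smooth solution map? For separable problems, one only has to round off the corners of soft thresholding. In a coupled problem, smoothing one transition moves the others, and all transition surfaces have to be held in place at once. We prove the following.

- Lossless regularizers $r_\alpha$ with a $C^\infty$ solution map always exist under Assumption 1.1 (Theorem 3.4). As the regularization vanishes, stationary points of the smoothed bilevel problems can only converge to Clarke stationary points of (P) (Corollary 4.1).
- If $l=1$, the regularizer can be chosen independently of $\alpha$. If, in addition, $a$ is a quadratic form and $b_k=0$, it can be chosen convex (Corollary 4.2).
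- For $l=2$, the dependence on $\alpha$ is unavoidable in general. This already happens for the finite element discretization of total variation used in [3] (Theorem 5.2).
- The term (1.1) is not lossless for any lasso with a nondiagonal Gram matrix, and it can produce limits that are not Clarke stationary (subsection 5.2).

The closest earlier result is [3]. Regularization by $p$-th powers has also been used to obtain sparse and differentiable maps onto the simplex and the permutahedron [10, 11, 13]. These works do not aim to reproduce the support of a given problem. Mollification gives $C^\infty$ approximations with consistent derivatives [7] (see [2] for Jacobian consistency), but it changes the pattern near transitions. Huber, barrier, and Moreau regularizations [5, 9, 14, 16] remove the kinks that cause exact zeros. We are not aware of an earlier pattern-preserving smoothing for general coupled problems, even of class $C^1$.

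Section 2 introduces two model problems, and section 3 contains the construction. Section 4 derives consequences for bilevel problems and polyhedral constraints. Section 5 treats the obstructions.

## 2. Two model problems

**2.1. Lasso and anisotropic total variation.** Let $l=1$, $b_k=0$, and $a(v)=\frac12\langle Av,v\rangle$ with $A$ symmetric and positive definite. For $G_kv=v_k$, the lower level of (P) is a weighted lasso with Gram matrix $A$. If $A=\mathrm{Id}$ and the $G_kv$ are the differences $v_i-v_j$ along the edges of a simple graph, it is a total variation denoising problem. In both cases, (P) covers the learning of the weights, as in [9].

**2.2. The discretized Mosolov problem.** Consider a triangulation of a bounded polygonal domain in $\mathbb R^2$ with $m$ triangles and interior nodes $x_1,\dots,x_n$. Identify $v\in\mathbb R^n$ with the continuous, piecewise linear function that has nodal values $v_i$ and vanishes on the boundary. Let $g_k(v)=G_kv$ be its gradient on the $k$-th triangle, as in [3, subsection 2.1]. If $a$ is the Dirichlet energy, the lower level of (P) describes Bingham flow in a pipe, and $I(y)$ is the rigid zone. If $a$ is half the squared $L^2$-norm, it describes isotropic total variation denoising.

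## 3. Existence of lossless regularizers with smooth solution maps

By rescaling the $g_k$ and the weights, we may assume in the proofs of this section that $\|G_k\|\le1$. Put $\bar M:=mM$ if $l\ge2$, $\bar M:=0$ if $l=1$, and $\Gamma:=L+2\bar M$.

Let $f(v,w):=E(v,\alpha)-\langle u,v\rangle$. Set $\nu_k(v):=g_k(v)/\|g_k(v)\|$ for $k\notin I(v)$ and $\nu_k(v):=0$ otherwise, and let

$$N(v,\alpha):=\sum_{k}\alpha_kG_k^*\nu_k(v).$$

For an index set $I$, define

$$X_I:=\{v\mid I\subset I(v)\},\qquad W_I:=\bigcap_{k\in I}\ker G_k,\qquad Z_I(\alpha):=\Big\{\sum_{k\in I}G_k^*\mu_k\ \Big|\ \|\mu_k\|\le\alpha_k\Big\}\subset W_I^\perp .$$

Then

$$S(u,\alpha)=v\iff u\in\partial E(v,\alpha)=\nabla a(v)+N(v,\alpha)+Z_{I(v)}(\alpha).\tag{3.1}$$

We only consider sets $I$ with $X_I\ne\emptyset$. Let $S_I(w)$ be the minimizer of $f(\cdot,w)$ on the affine space $X_I$, and put $V_I(w):=-f(S_I(w),w)$ and $V:=V_\emptyset$. Note that $S(w)=S_I(w)$ for $I=I(S(w))$, and that

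$$\tfrac c2\|S_I(w)-S(w)\|^2\le V(w)-V_I(w)\qquad\text{for all } I.\tag{3.2}$$

The first lemma is standard; compare [15].

**Lemma 3.1** (restricted problems). *The map $S_I$ is Lipschitz on $P$, and $V_I$ is continuous and convex. The point $S_I(w)$ depends only on $u$ modulo $W_I^\perp$ and on the $\alpha_k$ with $k\notin I$. If $z=S_I(w)$ satisfies $I(z)=I$, then*

$$u-\nabla a(z)-N(z,\alpha)\in W_I^\perp ,\tag{3.3}$$

*and $S_I$ and $V_I$ are $C^\infty$ near $w$. In this case, $\nabla V_I(w)=(z,-\|g_1(z)\|,\dots,-\|g_m(z)\|)$, and $\nabla^2_{uu}V_I(w)$ has kernel $W_I^\perp$ and norm at most $1/c$.*

*Proof.* Strong convexity gives $c\|S_I(w)-S_I(w')\|\le\|u-u'\|+\sum_k|\alpha_k-\alpha_k'|$, and $V_I$ is a supremum of affine functions. Changing $u$ by an element of $W_I^\perp$, or changing $\alpha_k$ for $k\in I$, alters $f$ on $X_I$ by a constant.

If $I(z)=I$, then $f(\cdot,w)|_{X_I}$ is smooth near $z$, and (3.3) is its stationarity condition. The implicit function theorem gives smoothness and the formula for the gradient. It also gives

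$$\nabla^2_{uu}V_I(w)=Q(Q^*HQ)^{-1}Q^*,$$

where the columns of $Q$ form an orthonormal basis of $W_I$ and $H\succeq c\,\mathrm{Id}$ is the Hessian of $a+\sum_{k\notin I}\alpha_k\|g_k\|$ at $z$. ∎

Next we show that a minimizer with a small nonzero block can be made sparser at a small cost.

**Lemma 3.2** (enlarging the pattern). *There is a constant $K\ge1$ with the following property. If $z=S_I(w)$ for some $I$ and $w\in P$, and if $0<\|g_k(z)\|\le1/K$, then there is a $z'$ with*

$$I(z')\supsetneq I(z),\qquad f(z',w)\le f(z,w)+K\|g_k(z)\|.$$

*Proof.* We may assume $I=I(z)$. There are only finitely many affine spaces $g_k(X_I)$. For large $K$, those that miss the origin have distance greater than $1/K$ from it. Hence there is an $h\in W_I$ with $g_k(z+h)=0$ and $\|h\|\le\kappa\|g_k(z)\|$, where $\kappa$ depends only on the matrices. If $l=1$, we replace $h$ with $\theta h$, where $\theta\in(0,1]$ is minimal with $I(z+\theta h)\ne I$. In either case, $z':=z+h$ has a strictly larger pattern. By (3.3),

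$$
\begin{aligned}
f(z',w)-f(z,w)={}&a(z')-a(z)-\langle\nabla a(z),h\rangle\\
&+\sum_{j\notin I}\alpha_j\big(\|g_j(z')\|-\|g_j(z)\|-\langle\nu_j(z),G_jh\rangle\big).
\end{aligned}
$$

Each bracket is at most $2\|h\|$. If $l=1$, the brackets vanish, because no $g_j$ changes sign between $z$ and $z'$. The right-hand side is thus at most $\frac L2\|h\|^2+2\bar M\|h\|$, and the claim follows for large $K$. ∎

Let $w\in P$, $y=S(w)$, and $\delta\in(0,1)$. We call $I$ a *$\delta$-truncation at $w$* if $z=S_I(w)$ satisfies

$$I(z)=I\supset I(y),\qquad \|z-y\|\le\delta,\qquad \|z-y\|\le\delta\|g_k(y)\|^2\quad\forall k\notin I.\tag{3.4}$$

A truncation removes only blocks of size at most $\delta$. It creates no new nonzero block and barely rotates the remaining ones.

We now smooth $V$ by rewarding each additional zero block with a bonus that is much larger than the previous one. Similar hierarchies of constants appear in the theory of polyhedral Skorokhod maps and hysteresis operators [6, 8]. Smoothed maxima are a standard tool in convex approximation; see, e.g., [1].

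**Proposition 3.3** (a smooth potential built from truncations). *For every $\delta\in(0,1)$, there is a $\Phi\in C^\infty(P)$ with $V\le\Phi\le V+c\delta$ and the following property. For every $w\in P$, there is a probability vector $(p_I)$, supported on the $\delta$-truncations at $w$, such that*

$$\nabla\Phi(w)=\sum_Ip_I\nabla V_I(w),\qquad 0\preceq\nabla^2\Phi(w)-\sum_Ip_I\nabla^2V_I(w)\preceq\delta\,\mathrm{Id}.\tag{3.5}$$

*Proof.* *Step 1 (definition of $\Phi$).* Let $q:=\max_v|I(v)|$. For $i=0,\dots,q$, put

$$U_i(w):=\max_{|I|\ge i}V_I(w)=-\min\{f(v,w)\mid |I(v)|\ge i\}.$$

These functions are continuous, and $V=U_0\ge\dots\ge U_q$.

Set $s_{q+1}:=1$. Successively for $i=q,\dots,1$, put $\sigma_i:=s_{i+1}/(2K)$ and choose $t_i\in(0,s_{i+1}/2]$ so small that

$$\rho_i:=(2t_i/c)^{1/2}\le\delta\sigma_i^2/4 .$$

Then choose $s_i\in(0,t_i)$ and a convex $\chi_i\in C^\infty(\mathbb R)$ with

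$$\chi_i'=0\ \text{ on }(-\infty,s_i],\qquad \chi_i(t)=t\ \text{ for }t\ge t_i,\qquad t\chi_i''(t)\le\frac{c\delta}{8m(m+1)}.\tag{3.6}$$

To obtain $\chi_i$, take a smooth nondecreasing $\vartheta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Then set $\chi_i'(t)=\vartheta(\eta\log(t/t_i))$ for $t>0$, with $\eta>0$ small. Finally, let $t_0:=\rho_0:=0$ and $\sigma_0:=s_1/(2K)$.

Define

$$\Phi_0:=V,\qquad \Delta_i:=\Phi_{i-1}-U_i,\qquad \Phi_i:=U_i+\chi_i(\Delta_i),\qquad \Phi:=\Phi_q.$$

We have $0\le\chi_i'\le1$ and $t\le\chi_i(t)\le\max(t,t_i)$. By induction, $V\le\Phi_{i-1}\le\Phi_i\le V+t_i$. Since $t_q\le c\delta$, the bounds on $\Phi$ follow.

*Step 2 (the functions $U_i$ that matter are smooth).* Fix $w$, and let $y=S(w)$. Let $i_0$ be the largest $i\ge1$ with $\Delta_i(w)<s_i$, and let $i_0:=0$ if there is none. Put

$$R:=\{i_0\}\cup\{i>i_0\mid\Delta_i(w)\le t_i\}.$$

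Let $i\in R$. Then $\Phi_i(w)\le U_i(w)+t_i$, and $\Delta_{i+1}(w)\ge s_{i+1}$ if $i<q$. Hence

$$V(w)-U_i(w)\le t_i,\qquad\text{and}\qquad U_i(w)-U_{i+1}(w)\ge s_{i+1}/2\quad\text{if }i<q.\tag{3.7}$$

Let $I$ be any set that attains the maximum defining $U_i(w)$, and let $z=S_I(w)$. By (3.2) and (3.7), $\|z-y\|\le\rho_i$.

By (3.7) if $i<q$, and by the definition of $q$ if $i=q$, there is no $z'$ with $|I(z')|>i$ and $f(z',w)<f(z,w)+s_{i+1}/2$. Taking $z'=z$ shows that $|I(z)|=i$, so $I(z)=I$. Lemma 3.2 shows that $\|g_k(z)\|\ge\sigma_i$ for all $k\notin I$. Therefore

$$\|g_k(y)\|\le\rho_i\quad\forall k\in I,\qquad \|g_k(y)\|\ge\sigma_i/2>\rho_i\quad\forall k\notin I .$$

The maximizing set is thus unique, namely $I_i:=\{k\mid\|g_k(y)\|\le\rho_i\}$. It is a $\delta$-truncation, since $\rho_i\le\delta(\sigma_i/2)^2$. By continuity, $U_i=V_{I_i}$ near $w$, and this function is smooth near $w$ by Lemma 3.1.

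*Step 3 (derivatives).* We prove by induction over $i=i_0,\dots,q$ that $\Phi_i$ is smooth near $w$ and satisfies (3.5) at $w$, with $i\delta/m$ in place of $\delta$ and with weights supported on $\{I_j\mid j\in R,\ j\le i\}$.

Near $w$, the function $\Phi_{i_0}$ differs from $U_{i_0}$ by a constant, which settles $i=i_0$. If $i>i_0$ and $i\notin R$, then $\Phi_i=\Phi_{i-1}$ near $w$. If $i>i_0$ and $i\in R$, then $\Phi_i$ is smooth near $w$. With $p:=\chi_i'(\Delta_i(w))$, we have at $w$

$$
\begin{aligned}
\nabla\Phi_i&=(1-p)\nabla U_i+p\nabla\Phi_{i-1},\\
\nabla^2\Phi_i&=(1-p)\nabla^2U_i+p\nabla^2\Phi_{i-1}+\chi_i''(\Delta_i)\,\nabla\Delta_i\nabla\Delta_i^* .
\end{aligned}
$$

It remains to bound the last term, which is positive semidefinite. Let $\xi:=(y,-\|g_1(y)\|,\dots,-\|g_m(y)\|)$. For $j\in R$ with $j\le i$, Lemma 3.1 and (3.2) give

$$\|\nabla U_j-\xi\|^2\le(m+1)\|S_{I_j}-y\|^2\le\frac{2(m+1)}c(V-U_j)\le\frac{2(m+1)}c\Delta_i .$$

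Since $\nabla\Phi_{i-1}$ is a convex combination of such gradients, we obtain $\|\nabla\Delta_i\|^2\le8(m+1)\Delta_i/c$. By (3.6), the last term has norm at most $\delta/m$. This completes the induction, and the claim follows from $q\le m$. ∎

We can now prove the main result. Let $P_{reg}$ denote the set of interior points of $P$ near which $S$ is $C^\infty$.

**Theorem 3.4** (lossless $C^\infty$ smoothing). *Under Assumption 1.1, for every $\varepsilon>0$ there are functions $r_\alpha\in C^1(\mathbb R^n)$, $\alpha\in\Lambda$, such that the following hold with $T(u,\alpha):=S^{r_\alpha}(u,\alpha)$.*

1. *Each $r_\alpha$ is lossless for $\alpha$ and satisfies $|r_\alpha|+\|\nabla r_\alpha\|\le\varepsilon$ on $\mathbb R^n$.*
2. *The map $T:P\to\mathbb R^n$ is of class $C^\infty$.*
3. *$\|T-S\|\le\varepsilon$ on $P$. Moreover, $T(w)=S(w)$ if none of the numbers $\|g_k(S(w))\|$ lies in $(0,\varepsilon]$.*
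4. *For every $w\in P$,*
$$\operatorname{dist}\Big(T'(w),\ \operatorname{conv}\{S'(w')\mid w'\in P_{reg},\ \|w'-w\|\le\varepsilon\}\Big)\le\varepsilon .$$
5. *If $l=1$, then $r_\alpha=r$ does not depend on $\alpha\in[0,\infty)^m$, and $g_k(T(w))$ and $g_k(S(w))$ have the same sign for all $k$ and $w$.*

*Proof.* Fix $\delta\in(0,1)$ with $(\Gamma+c+2)\delta\le\varepsilon$.

*Step 1 (superposition of scales).* For $j\ge0$, let $\Phi^j$ be the function from Proposition 3.3 with parameter $2^{-j}\delta$. For $j\ge1$, choose $\lambda_j\in(0,2^{-j-1}]$ such that all derivatives of $\lambda_j\Phi^j$ up to order $j$ are bounded by $2^{-j}$ on $\{w\in P\mid\|w\|\le j\}$. Put $\lambda_0:=1-\sum_{j\ge1}\lambda_j$ and

$$\Psi:=\sum_{j\ge0}\lambda_j\Phi^j\in C^\infty(P).$$

Then $\Psi$ has all the properties stated in Proposition 3.3 for the parameter $\delta$. From now on, $(p_I)$ denotes its weights at $w$, and $y=S(w)$. For large $j$, the only $2^{-j}\delta$-truncation at $w$ is $I(y)$. Hence

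$$p_{I(y)}>0.\tag{3.8}$$

We define $T:=\nabla_u\Psi$, so that $T(w)=\sum_Ip_IS_I(w)$. This map satisfies assertion 2, and it satisfies assertion 3 by (3.4). Step 4 will identify it with $S^{r_\alpha}$.

*Step 2 (patterns and directions).* Every truncation contains $I(y)$, so $g_k(T(w))=0$ for $k\in I(y)$. For $k\notin I(y)$, the number $\pi_k:=\sum_{I\not\ni k}p_I$ is positive by (3.8), and (3.4) gives

$$\|g_k(T(w))-\pi_kg_k(y)\|\le\pi_k\delta\min(1,\|g_k(y)\|^2)<\pi_k\|g_k(y)\| .$$

Thus $g_k(T(w))\neq0$. Using the inequality $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$, we conclude that

$$I(T(w))=I(y),\qquad\|\nu_k(T(w))-\nu_k(y)\|\le2\delta\min(1,\|g_k(y)\|)\quad\forall k.\tag{3.9}$$

In the same way, $\|\nu_k(S_I(w))-\nu_k(y)\|\le2\delta$ for every $\delta$-truncation $I$ and every $k\notin I$. If $l=1$, all these differences vanish, since $2\delta<2$. This proves the statement on signs in assertion 5.

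*Step 3 ($T$ and $S$ have the same fibers).* Fix $\alpha$ and drop it from the notation. By (3.5) and Lemma 3.1,

$$0\preceq\nabla^2_{uu}\Psi\preceq(c^{-1}+\delta)\,\mathrm{Id}.$$

Hence the convex conjugate $\tilde E$ of $\Psi$ with respect to $u$ is strongly convex [12, Proposition 12.60], and

$$T(u)=v\iff u\in\partial\tilde E(v).$$

Suppose that $S(u)=S(u')$, with pattern $I$. Then $u-u'\in W_I^\perp$ by (3.1), and $T(u)-T(u')\in W_I$ by (3.9). The strong monotonicity of $\partial\tilde E$ forces $T(u)=T(u')$.

Conversely, suppose that $T(u)=T(u')$. By (3.9), $S(u)$ and $S(u')$ have a common pattern $I$. For $h:=u'-u$, the continuous nonnegative function $t\mapsto\langle\nabla^2_{uu}\Psi(u+th)h,h\rangle$ has integral zero over $[0,1]$, so it vanishes at $t=0$. By (3.5), (3.8), and Lemma 3.1, we get $h\in W_I^\perp$. Therefore $S(u')=S_I(u')=S_I(u)=S(u)$.

*Step 4 (the regularizer).* Since $V$ is the conjugate of $E$, we have $E-c\delta\le\tilde E\le E$. Put $r_\alpha:=\tilde E-E$. Then $|r_\alpha|\le c\delta$, and $T(u)$ is the minimizer of $E+r_\alpha-\langle u,\cdot\rangle$.

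For every $v$, the set $\partial\tilde E(v)$ is nonempty. By Step 3 and (3.9), it equals $\partial E(Y(v))$ for a unique point $Y(v)$, and $I(Y(v))=I(v)$.

The map $Y$ is continuous. Indeed, let $v_j\to v$ and $u_j\in\partial\tilde E(v_j)$. Then $(u_j)$ is bounded, and its accumulation points lie in $\partial\tilde E(v)$. Hence $Y(v_j)=S(u_j)\to Y(v)$.

By (3.1), we have $\partial\tilde E(v)=\partial E(v)+d(v)$ with

$$d(v):=\nabla a(Y(v))-\nabla a(v)+\sum_k\alpha_kG_k^*\big(\nu_k(Y(v))-\nu_k(v)\big).$$

The directional derivative of a finite convex function is the support function of its subdifferential. Thus $r_\alpha$ is Gâteaux differentiable with gradient $d$.

The $k$-th summand of $d$ is clearly continuous at points with $g_k(v)\neq0$. It is also continuous at points with $g_k(v)=0$, because (3.9) bounds it by $2\alpha_k\delta\|g_k(Y(\cdot))\|$. Hence $r_\alpha\in C^1$. Step 2 and $\|Y(v)-v\|\le\delta$ give $\|d\|\le\Gamma\delta$. This proves assertion 1.

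*Step 5 (consistency).* By (3.5), $\|T'(w)-\sum_Ip_IS_I'(w)\|\le\delta$. Let $I$ be a $\delta$-truncation at $w$, and let $z=S_I(w)$. Write

$$u=\nabla a(y)+\sum_kG_k^*\mu_k,$$

where $\|\mu_k\|\le\alpha_k$ for all $k$ and $\mu_k=\alpha_k\nu_k(y)$ for $k\notin I(y)$. By Step 2, the vector $\nabla a(z)+N(z,\alpha)+\sum_{k\in I}G_k^*\mu_k$ is within $\Gamma\delta$ of $u$.

An arbitrarily small change of $\mu_k$ and $\alpha_k$ for $k\in I$ therefore produces a point $w'=(u',\alpha')\in P$ with $\|w'-w\|<(\Gamma+1)\delta$ and

$$u'=\nabla a(z)+N(z,\alpha')+\sum_{k\in I}G_k^*\mu_k',\qquad\|\mu_k'\|<\alpha_k'\quad\forall k\in I.$$

By (3.3), $u'-u\in W_I^\perp$. Lemma 3.1 gives $S_I(w')=z$ and $S_I'(w')=S_I'(w)$.

For $w''\in P$ near $w'$, the residual in (3.3) lies in $W_I^\perp=\sum_{k\in I}\operatorname{range}G_k^*$ and is close to $\sum_{k\in I}G_k^*\mu_k'$. Because the inequalities above are strict, it belongs to $Z_I(\alpha'')$. By (3.1), $S=S_I$ near $w'$.

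If necessary, we move $w'$ slightly into the interior of $P$, changing $S'(w')$ by at most $\delta$. Assertion 4 follows.

*Step 6 (independence of the weights).* Let $l=1$. By Step 2, the nonzero numbers $g_k(S_I(w))$ with $p_I>0$ have a common sign. Hence

$$\partial_{\alpha_k}\Psi(w)=-\sum_Ip_I|g_k(S_I(w))|=-|g_k(T(w))| .$$

Fix $v$. The maximizers in

$$\tilde E(v,\alpha)=\max_u\ \langle u,v\rangle-\Psi(u,\alpha)$$

satisfy $T(u,\alpha)=v$. By Step 4, they stay bounded when $\alpha$ does. Danskin's theorem [4] shows that $\tilde E(v,\cdot)$ is continuous on $\Lambda$ and has the partial derivatives $|g_k(v)|$ in the interior. The same is true of $E(v,\cdot)$, so $r_\alpha(v)$ is constant in $\alpha$. ∎

*Remark 3.5.*

1. No assumption on the matrices $G_k$ is used. Multipliers may be nonunique, and strict complementarity may fail.
2. The sets $I_i$ in Proposition 3.3 arise from thresholding the numbers $\|g_k(S(w))\|$. Thus $T(w)$ is an average of at most $m+1$ restricted solutions with nested patterns.
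3. The function $r_\alpha$ need not be convex. If $l=1$, then $a+r$ is strongly convex, as one sees by taking $\alpha=0$. If $l\ge2$, we only claim the strong convexity of $E(\cdot,\alpha)+r_\alpha$.
4. The scales $t_i$ decrease extremely fast as $i$ decreases. The proof gives no useful bounds on the higher derivatives of $T$.
5. The theorem requires more of the smooth part than [3], which covers all strongly monotone $C^1$ operators in place of $\nabla a$.

## 4. Consequences for bilevel problems and polyhedral constraints

Let $F(w):=J(S(w),w)$, and let $F_\varepsilon(w):=J(T_\varepsilon(w),w)$, where $T_\varepsilon$ is the map from Theorem 3.4. The function $F_\varepsilon$ is as smooth as $J$. We write $\partial_CF(w)$ for the convex hull of all limits of gradients of $F$ at interior points of $P$ that tend to $w$. In the interior of $P$, this is Clarke's subdifferential. The normal cone to $U_{ad}$ is denoted by $\mathcal N$.

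**Corollary 4.1** (limits of stationary points). *Suppose that $\varepsilon_j\to0$, that $U_{ad}\ni w_j\to w^*$, and that $\operatorname{dist}(-\nabla F_{\varepsilon_j}(w_j),\mathcal N(w_j))\to0$. Then*

$$0\in\partial_CF(w^*)+\mathcal N(w^*).$$

*Proof.* The derivatives of $S$ are bounded, and $\nabla J$ is continuous. By the chain rule and assertions 3 and 4, $\nabla F_{\varepsilon_j}(w_j)$ differs by $o(1)$ from a convex combination of gradients of $F$ at points of $P_{reg}$ within $\varepsilon_j$ of $w_j$. By Carathéodory's theorem, $n+m+1$ such points suffice. Hence a subsequence of $\nabla F_{\varepsilon_j}(w_j)$ converges to an element of $\partial_CF(w^*)$. The claim follows because $\mathcal N$ has a closed graph. ∎

In the setting of subsection 2.1, the regularizer can be made convex, like the term (1.1).

**Corollary 4.2** (convex lossless regularizers). *Let $l=1$, $b_k=0$, and $a(v)=\frac12\langle Av,v\rangle$. For every $\varepsilon>0$, there is a convex $\hat r\in C^1(\mathbb R^n)$ with $\|\nabla\hat r(v)\|\le\varepsilon(1+\|v\|)$ that is lossless for all $\alpha\in[0,\infty)^m$ and satisfies $S^{\hat r}\in C^\infty(P)$.*

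*Proof.* Take $\Psi$, $r$, and $T$ from the proof of Theorem 3.4, where we also require $L^2\delta\le\varepsilon$. The formula in the proof of Lemma 3.1 gives $\nabla^2_{uu}V_I\preceq A^{-1}$. Hence $\nabla^2_{uu}\Psi\preceq\theta A^{-1}$ with $\theta:=1+L\delta$.

The conjugate of $\Psi(\cdot,0)/\theta$ is $\theta^{-1}(a+r)(\theta\,\cdot)$, and it is strongly convex with modulus one in the norm induced by $A$. Therefore

$$\hat r(v):=\theta^{-1}(a+r)(\theta v)-a(v)=L\delta\,a(v)+\theta^{-1}r(\theta v)$$

is convex, and it satisfies the stated bound. By positive homogeneity of the nonsmooth terms, $S^{\hat r}=T/\theta$. This map is smooth and has the same patterns as $T$. ∎

The result carries over to variational inequalities of the first kind.

**Corollary 4.3** (smooth projections with unchanged faces). *Let $l=1$, let $C:=\{v\mid g_k(v)\le0\ \forall k\}$ be nonempty, and let $r$ be as in Theorem 3.4. Let $\Pi(u)$ and $\Pi^r(u)$ be the minimizers over $C$ of $a-\langle u,\cdot\rangle$ and $a+r-\langle u,\cdot\rangle$, respectively. Then $\Pi^r$ is of class $C^\infty$, and $I(\Pi^r(u))=I(\Pi(u))$ for all $u$.*

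*Proof.* Let $u$ range over a bounded open set. The Lagrange multipliers of $\Pi(u)$ can be chosen to be supported on linearly independent rows, and are then bounded by some number $2t$. Since $2t\max(0,g_k)=t|g_k|+tg_k$, we have

$$\Pi(u)=S(w_u),\qquad w_u:=\Big(u-t\sum_kG_k^*,\ (t,\dots,t)\Big).$$

The point $T(w_u)$ minimizes $a+r-\langle u,\cdot\rangle+2t\sum_k\max(0,g_k)$, and it lies in $C$ by assertion 5. Hence $\Pi^r(u)=T(w_u)$, which proves both claims. ∎

For $a=\frac12\|\cdot\|^2$, this shows that the Euclidean projection onto any polyhedron is a uniform limit of gradients of convex $C^\infty$ functions that send every point to the same relatively open face as the projection.

## 5. Obstructions to lossless smoothing

Both parts of this section rest on the following observation.

**Lemma 5.1** (lossless regularizers preserve fibers). *If $r$ is lossless for $\alpha$, then there is a continuous $Y:\mathbb R^n\to\mathbb R^n$ with $S(\cdot,\alpha)=Y\circ S^r(\cdot,\alpha)$ and*

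$$I(Y(v))=I(v),\qquad\nabla(a+r)(v)+N(v,\alpha)=\nabla a(Y(v))+N(Y(v),\alpha)\qquad\forall v.\tag{5.1}$$

*Proof.* Let $I=I(v)$. The set of all $u$ with $S^r(u,\alpha)=v$ is $\nabla r(v)+\partial E(v,\alpha)$. On this set, $S=S_I$, and $S_I$ is constant by Lemma 3.1. Call its value $Y(v)$. Then

$$\nabla r(v)+\partial E(v,\alpha)\subset\partial E(Y(v),\alpha).$$

Both sides are translates of the compact set $Z_I(\alpha)$, so the translation vectors agree. This is (5.1). Continuity follows as in Step 4 of the proof of Theorem 3.4. ∎

**5.1. Isotropic total variation.** Consider the setting of subsection 2.2, with any $a$ as in Assumption 1.1. Let $e_i$ denote the unit vectors of $\mathbb R^n$. We call an interior node $x_o$ *deep* if every neighbor $x_i$ is an interior node and has the following property: if $G_kv=0$ on all triangles that contain neither $x_o$ nor $x_i$, then $v\in\operatorname{span}(e_o,e_i)$.

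On the uniform mesh of a rectangle, with squares cut by parallel diagonals, every interior node with only interior neighbors is deep. Indeed, each interior node other than $x_o$ and $x_i$ lies on a mesh line that bounds a closed half-plane containing neither of them. The intersection of this half-plane with the rectangle is a convex union of triangles that meets the boundary, so $v$ vanishes on it.

**Theorem 5.2** (the regularizer determines the weights). *In the setting of subsection 2.2, let $r$ be lossless for both $\alpha^1\in(0,\infty)^m$ and $\alpha^2\in[0,\infty)^m$. Suppose that $S^r(\cdot,\alpha^1)$ is Fréchet differentiable on $\mathbb R^n$. Then $\alpha^1_k=\alpha^2_k$ for every triangle $k$ that has a deep vertex.*

*Proof.* Let $x_o$ be deep, let $e:=e_o$, and let $\Sigma$ be the set of triangles containing $x_o$. Applying the definition to two different neighbors gives $W_{I(e)}=\mathbb Re$. Put $\tilde a:=a+r$. For $j=1,2$, let $Y_j$ be the map from Lemma 5.1 for $\alpha^j$.

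*Step 1 (a common base point).* Only $v=0$ has zero gradient on all triangles. Hence $Y_j(0)=0$, and (5.1) gives $\nabla r(0)=0$. Thus $S$ and $S^r$ both vanish at $\bar u:=\nabla a(0)$.

Next, $Y_j(e)=\lambda_je$ with $\lambda_j\ne0$. Choose $u$ with $S^r(u,\alpha^j)=e$. Strong convexity of the two problems gives $\langle u-\bar u,e\rangle>0$ and $\langle u-\bar u,\lambda_je\rangle>0$. So $\lambda_j>0$, and (5.1) reduces to $\nabla\tilde a(e)=\nabla a(\lambda_je)$. Consequently, $y_0:=Y_1(e)=Y_2(e)$.

The maps $N_j(v):=\sum_{k\in\Sigma}\alpha_k^jG_k^*\nu_k(v)$ are smooth near $e$ and near $y_0$, and $N_j(e)=N_j(y_0)$. Let $\Pi_k$ be the orthogonal projection of $\mathbb R^2$ onto $(G_ke)^\perp$. The derivative of $\nabla a+N_j$ at $y_0$ is the positive definite matrix

$$Q_j:=\nabla^2a(y_0)+\sum_{k\in\Sigma}\alpha^j_k\frac{G_k^*\Pi_kG_k}{\|G_ky_0\|}.$$

The symmetric matrix $D:=Q_2-Q_1$ satisfies $De=0$.

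*Step 2 (leaving the line $\mathbb Re$).* Fix a neighbor $x_i$ of $x_o$, and put $W:=\operatorname{span}(e,e_i)$. We claim that

$$Q_1^{-1}De_i\in W.\tag{5.2}$$

For $v=\lambda e+\mu e_i$, we have

$$N(v,\alpha^j)=N_j(v)+\operatorname{sgn}(\mu)\zeta_j,\qquad\zeta_j:=\sum_{k\notin\Sigma}\alpha^j_kG_k^*\nu_k(e_i)\in Z_{I(e)}(\alpha^j)\subset e^\perp .$$

Put $u_0:=\nabla\tilde a(e)+N_1(e)+\zeta_1$, so that $S^r(u_0,\alpha^1)=e$. For $s>0$, let $v_s$ minimize $E(\cdot,\alpha^1)+r-\langle u_0,\cdot\rangle$ on the line $se_i+\mathbb Re$, and put

$$u_s:=\nabla\tilde a(v_s)+N_1(v_s)+\zeta_1 .$$

By strong convexity, $v_s\to e$ as $s\to0$, and so $u_s\to u_0$. Since $S^r(u_s,\alpha^1)=v_s\ne e$, we have $\tau_s:=\|u_s-u_0\|>0$. For small $s$, optimality on the line gives $u_s-u_0\in e^\perp$.

The map $S^r(\cdot,\alpha^1)$ is constant on a translate of $Z_{I(e)}(\alpha^1)$ that contains $u_0$. Because $\alpha^1$ is positive, this convex set has the affine hull $u_0+e^\perp$. The derivative at $u_0$ therefore vanishes on $e^\perp$, and we obtain $v_s-e=o(\tau_s)$.

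Along a sequence $s\to0$, the vectors $(u_s-u_0)/\tau_s$ converge to a unit vector $\eta\in e^\perp$. Along this sequence, it follows that

$$(\nabla\tilde a+N_j)(v_s)-(\nabla\tilde a+N_j)(e)=\tau_s\eta+o(\tau_s),\qquad j=1,2.\tag{5.3}$$

Fix $j$, and let $y_s:=Y_j(v_s)$. Then $y_s\to y_0$. Moreover, $y_s\in W$, because $x_o$ is deep and $I(y_s)=I(v_s)$. By (5.1),

$$(\nabla a+N_j)(y_s)-(\nabla\tilde a+N_j)(v_s)\in\{0,\zeta_j,2\zeta_j\}.$$

The left-hand side tends to zero by Step 1, so it is zero for small $s$. Now (5.3) and the inverse function theorem give

$$z_j:=Q_j^{-1}\eta=\lim\frac{y_s-y_0}{\tau_s}\in W .$$

Since $\langle z_2,\eta\rangle>0$ and $\eta\perp e$, we have $z_2\notin\mathbb Re$. The identities $Q_1^{-1}Dz_2=z_1-z_2$ and $De=0$ now imply (5.2).

*Step 3 (summing over the neighbors).* For each neighbor $x_i$, write $Q_1^{-1}De_i=\kappa_ie_i+\kappa_i'e$. The function $e+\sum_ie_i$, with the sum taken over the neighbors, is constant on every triangle in $\Sigma$. Hence $D\sum_ie_i=0$, and linear independence gives $\kappa_i=0$ for all $i$. Then $0=\langle De_i,e\rangle=\kappa_i'\langle Q_1e,e\rangle$, so $De_i=0$.

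If the triangle $k\in\Sigma$ has the vertices $x_o$, $x_i$, and $x_{i'}$, it follows that

$$0=\langle De_i,e_{i'}\rangle=-(\alpha_k^2-\alpha_k^1)\frac{\|\Pi_kG_ke_i\|^2}{\|G_ky_0\|}.$$

The vectors $G_ke_i$ and $G_ke$ are linearly independent, so $\Pi_kG_ke_i\ne0$. Thus $\alpha_k^1=\alpha_k^2$. ∎

On a mesh with a deep node, a Bingham flow can therefore be smoothed losslessly for any one positive yield stress, but no regularizer does this for two.

**5.2. The power regularization.** We finally determine when a given convex regularizer is lossless in the setting of subsection 2.1. The sufficiency part below is closely related to Yu's decomposition of proximal maps [17].

**Proposition 5.3** (tangency criterion). *Let $l=1$, $b_k=0$, $G_k\ne0$, and $a(v)=\frac12\langle Av,v\rangle$. For a convex $r\in C^1(\mathbb R^n)$, the following are equivalent:*

1. *$r$ is lossless for some $\alpha\in[0,\infty)^m$.*
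2. *$r$ is lossless for all $\alpha\in[0,\infty)^m$.*
3. *$G_kA^{-1}\nabla r(v)=0$ for all $k$ and $v$ with $G_kv=0$.*

*Proof.* Assume 1. Along a line $t\mapsto u+tG_k^*$, the functions $G_kS$ and $G_kS^r$ are continuous and nondecreasing, and they have the same zeros. The first maps onto $\mathbb R$, because $AS(u,\alpha)-u$ is bounded. Hence the two functions have the same sign everywhere. Now (5.1) reduces to $A^{-1}\nabla r(v)=Y(v)-v$, which gives 3.

Assume 3. The map $Y:=\mathrm{Id}+A^{-1}\nabla r$ is continuous and strongly monotone in the scalar product induced by $A$. It maps $\ker G_k$ into, and hence onto, itself. Given $v$ with $G_kv\ne0$, there are thus $v'\in\ker G_k$ and $t\in\mathbb R$ with $Y(v)-Y(v')=tA^{-1}G_k^*$. Here $t$ has the sign of $G_kY(v)$, and strong monotonicity gives $t\,G_kv>0$.

So $Y$ preserves the signs of all $G_kv$. By (3.1), $\nabla r(v)+\partial E(v,\alpha)=\partial E(Y(v),\alpha)$ for every $\alpha$, which gives 2. Clearly, 2 implies 1. ∎

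**Corollary 5.4** (the term (1.1) is rarely lossless). *In the setting of Proposition 5.3, let the rows $G_k$ be pairwise linearly independent, and let (1.1) be lossless for some $\alpha$. If $i\neq k$ and the span of $G_i$ and $G_k$ contains no third row, then $G_kA^{-1}G_i^*=0$.*

*Proof.* The criterion states that

$$\sum_{j\ne k}\beta_j\,(G_kA^{-1}G_j^*)\operatorname{sgn}(G_jv)|G_jv|^\gamma=0\qquad\forall v\in\ker G_k.$$

By assumption, there is a point with pattern $\{i,k\}$. Near this point, all summands with $j\ne i$ are smooth on $\ker G_k$. The remaining summand is smooth only if its coefficient vanishes. ∎

For the lasso, (1.1) is thus lossless if and only if $A$ is diagonal. For total variation denoising on a connected graph that is not complete, it is never lossless, since such a graph has two adjacent edges that lie in no common triangle.

In the latter case there is an explicit remedy. By symmetry, the all-pairs term

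$$\beta\sum_{i<j}|v_i-v_j|^{1+\gamma},\qquad\beta>0,$$

satisfies the criterion for every graph; its compatibility with total variation also follows from [17]. Its solution map is $C^1$ by [3, Theorem 3.3], applied to the complete graph with zero weights on the missing edges.

We close by showing that Corollary 4.1 has no analogue for (1.1).

*Example 5.5* (a nonstationary limit). Let $n=2$ and $A=\mathrm{Id}$, and let the rows be $(1,0)$, $(0,1)$, and $(1,1)$. Near $w^*:=((2,2),(1,1,1))$, condition (3.1) shows that the components of the solution are

$$y_i=\max(0,u_i-\alpha_i-\alpha_3),\qquad i=1,2.$$

Now add (1.1) with $\beta_k=t^{1-\gamma}/(1+\gamma)$, $t>0$, and fix $\alpha=(1,1,1)$. The point $(t,t)$ solves the regularized problem for $u_t:=\big(2+(2+2^\gamma)t\big)(1,1)$. The Jacobian of the solution with respect to $u$ at $u_t$ is

$$B=\left((1+\gamma)\,\mathrm{Id}+\gamma2^{\gamma-1}\begin{pmatrix}1&1\\1&1\end{pmatrix}\right)^{-1}.$$

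It does not depend on $t$, and $B_{12}<0$.

Let $J:=y_1-B_{11}u_1-B_{12}u_2$ and $U_{ad}:=\mathbb R^2\times\{(1,1,1)\}$. Then $(u_t,\alpha)$ is stationary for the regularized bilevel problem and converges to $w^*$ as $t\to0$. However, $\partial_{u_2}F=-B_{12}>0$ on a neighborhood of $w^*$. The limit is therefore not Clarke stationary for (P).

## References

[1] D. Azagra, *Global and fine approximation of convex functions*, Proc. Lond. Math. Soc., 107 (2013), pp. 799–824.

[2] X. Chen, L. Qi, and D. Sun, *Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities*, Math. Comp., 67 (1998), pp. 519–540.

[3] C. Christof, *Gradient-based solution algorithms for a class of bilevel optimization and optimal control problems with a nonsmooth lower level*, SIAM J. Optim., 30 (2020), pp. 290–318.

[4] J. M. Danskin, *The theory of max-min, with applications*, SIAM J. Appl. Math., 14 (1966), pp. 641–664.

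[5] J. C. De los Reyes, *Optimal control of a class of variational inequalities of the second kind*, SIAM J. Control Optim., 49 (2011), pp. 1629–1658.

[6] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., 35 (1991), pp. 31–62.

[7] Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, *The minimization of semicontinuous functions: Mollifier subgradients*, SIAM J. Control Optim., 33 (1995), pp. 149–167.

[8] P. Krejčí, *Evolution variational inequalities and multidimensional hysteresis operators*, in Nonlinear Differential Equations, Chapman & Hall/CRC, Boca Raton, 1999, pp. 47–110.

[9] K. Kunisch and T. Pock, *A bilevel optimization approach for parameter learning in variational models*, SIAM J. Imaging Sci., 6 (2013), pp. 938–983.

[10] A. Paulus, A. R. Geist, V. Musil, S. Hoffmann, O. Beker, and G. Martius, *SoftJAX & SoftTorch: Empowering automatic differentiation libraries with informative gradients*, preprint, arXiv:2603.08824, 2026.

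[11] B. Peters, V. Niculae, and A. F. T. Martins, *Sparse sequence-to-sequence models*, in Proceedings of the 57th Annual Meeting of the Association for Computational Linguistics, 2019.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] M. E. Sander, J. Puigcerver, J. Djolonga, G. Peyré, and M. Blondel, *Fast, differentiable and sparse top-k: A convex analysis perspective*, in Proceedings of the 40th International Conference on Machine Learning, 2023.

[14] M. Solla and J. O. Royset, *Optimistic bilevel optimization with composite lower-level problem*, preprint, arXiv:2602.05417, 2026.

[15] S. Vaiter, C.-A. Deledalle, J. Fadili, G. Peyré, and C. Dossal, *The degrees of freedom of partly smooth regularizers*, Ann. Inst. Statist. Math., 69 (2017), pp. 791–832.

[16] M. Xu, Y.-H. Dai, X.-W. Liu, and B. Wang, *Enhanced barrier-smoothing technique for bilevel optimization with nonsmooth mappings*, preprint, arXiv:2408.09661, 2024.

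[17] Y. Yu, *On decomposing the proximal map*, in Advances in Neural Information Processing Systems 26, 2013.
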